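\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\title{Mobility edge and exact critical exponents for a class of\\ non-Hermitian ultrametric random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$-orbital ultrametric Gaussian matrices on $N=2^K$ sites, with the Hermiticity constraint either dropped or replaced by complex symmetry. The hopping variance at level $l$ is proportional to $p^{-2l}$. For $2^{3/4}<p<2$ and any fixed, sufficiently large $n$ we prove that a disc of extended states in the complex energy plane is separated from an outer localized region by a non-empty critical set. This set is a circle or an annulus; we do not exclude the second possibility. At each of its points the mean eigenvector overlap is of order $N^{2\log_2p-1}$, against $N$ and $1$ in the two phases. The associated Hamiltonians, of symmetry classes AIII and CI, then have an integrated density of states of order $E^{1/\log_2p}$, and in class CI the zero-energy eigenfunctions have fractal dimension $d_2=2\log_2p-1$. The exponents are exact and involve no expansion.
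\end{abstract}

The leaves of a binary tree carry a natural ultrametric distance, the height of their lowest common ancestor. Spin models whose couplings depend only on this distance \cite{Dyson} are among the few in which non-mean-field critical behaviour has been derived rigorously \cite{BS}. Fyodorov, Ossipov and Rodriguez \cite{FOR} carried the idea over to Anderson localization. They considered Hermitian Gaussian matrices in which an entry joining two leaves at distance $l$ has variance proportional to $p^{-2l}$. They predicted extended states for $p<2$, localized states for $p>2$ and multifractal states at $p=2$, whatever the strength of disorder. Von Soosten and Warzel proved localization for $p>2$ \cite{vSW1} and bulk delocalization for $\sqrt2<p<2^{3/4}$ \cite{vSW2}; see also \cite{FYY} for power-law band matrices.

In that scenario the transition is tuned by the decay exponent, and the fractal dimensions are obtained as expansions in the coupling. At a conventional mobility edge there is no small parameter, and exact exponents are very rare \cite{EM}. The best known ones belong to the spin quantum Hall transition and come from a mapping to classical percolation \cite{GLR,MEM}. The purpose of this paper is to show that, once Hermiticity is given up, the $n$-orbital version of the ultrametric ensemble has a mobility edge whose exponents can be found exactly, without any such mapping. We prove this for $2^{3/4}<p<2$ and fixed large $n$.

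A disorder-dependent transition in non-Hermitian power-law matrices was predicted from resonance counting and numerics in \cite{DTK}. The reason to expect exact exponents is the principle that a long-range coupling is not renormalized \cite{Sak}. For hierarchical percolation Hutchcroft turned this principle into theorems \cite{Hutch}, and we borrow his strategy of showing that the effective coupling stays of order one on all scales. His proofs use correlation inequalities which are not available here. We replace them by inequalities for averaged determinants.

Let us define the ensemble. For $\beta=2$, a \emph{Gaussian matrix with profile} $\sigma^2_{xy}=\sigma^2_{yx}$ is a matrix $V$ with independent, centred, circular complex Gaussian entries and $\E|V_{xy}|^2=\sigma^2_{xy}$. For $\beta=1$ the term means $(V+V^T)/\sqrt2$, and all matrices it is added to are complex symmetric. The letter $\Gamma$ denotes a fresh Gaussian matrix of the appropriate size with profile $1$. Fix $J,W>0$ and the number of orbitals $n$, let $X_0=W\Gamma/\sqrt n$ be of size $n$, and put
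\begin{equation}\label{model}
X_l=X_{l-1}\oplus X'_{l-1}+\sqrt{t_l}\,\Gamma,\qquad t_l=J^2p^{-2l}/n,
\end{equation}
where the prime marks an independent copy. Then $X_K$ is a Gaussian matrix on $N=2^K$ sites. Its profile $\sigma^2_{xy}$ between orbitals at distance $l\ge1$ is $t_l+\dots+t_K$, and the row sums of the profile are bounded uniformly in $K$ for $p>\sqrt2$. Apart from the symmetry this is essentially the $n$-orbital model proposed in \cite{FOR}, but $n$ stays finite.

Let $z_k$ be the eigenvalues of $X_K$, and let $O_k=|u^*v|^{-2}$, where $u,v$ are the corresponding unit left and right eigenvectors. The mean overlap \cite{CM} is
\[
O(z)=\frac1{nN}\,\E\sum_kO_k\,\delta(z-z_k).
\]
With $A_l=X_l-z$ one associates \cite{FZ} the Hamiltonian $\bigl(\begin{smallmatrix}0&A_K\\A_K^*&0\end{smallmatrix}\bigr)$, of class AIII for $\beta=2$ and class CI for $\beta=1$. Its eigenvalues are $\pm s_j$, where $s_1\le s_2\le\dots$ are the singular values of $A_K$. Its eigenfunctions are $(u_j,\pm v_j)/\sqrt2$, where $A_Kv_j=s_ju_j$. We define the integrated density of states and the zero-energy inverse participation ratio by
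\[
\mathcal N(E)=\frac{\E\,\#\{s_j\le E\}}{nN},\qquad
\langle I\rangle=\lim_{E\to0}\frac{\E\sum_{s_j\le E}I_j}{\E\,\#\{s_j\le E\}},\qquad
I_j=\sum_{x,y}\sigma^2_{xy}|u_j(x)|^2|v_j(y)|^2 .
\]
The sign $\asymp$ means that the ratio of the two sides stays between positive constants as $K\to\infty$, with all other parameters, including $z$, fixed. For $\beta=1$ we have $|u_j|=|v_j|$, so $I_j\asymp\sum_x|v_j(x)|^4$ is the usual inverse participation ratio, and $\langle I\rangle\asymp N^{-d_2}$ defines $d_2$. As in \cite{FOR}, the words extended and localized refer to this scaling.

\begin{theorem}
Let $\beta\in\{1,2\}$, $2^{3/4}<p<2$, $a=\log_2p$, $J,W>0$ and $n\ge1$. The complex plane is a disjoint union of three sets $\cM,\cC,\cL$, where $\cM$ is an open disc and $\cM\cup\cC$ a closed disc, both centred at the origin and possibly empty, with the following properties.
\begin{enumerate}
\item[(i)] For $z\in\cM$ (extended states), $O(z)\asymp N$ and $\langle I\rangle\asymp N^{-1}$.
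\item[(ii)] For $z\in\cL$ (localized states), $O(z)\asymp1$ and $\langle I\rangle\asymp1$.
\item[(iii)] For $z\in\cC$ (critical states) there is a constant $C$ such that
\[
O(z)\asymp N^{2a-1},\qquad \langle I\rangle\asymp N^{1-2a},\qquad
\mathcal N(E)\asymp E^{1/a}\ \text{ uniformly in } CN^{-a}\le E\le1 .
\]
In particular $d_2=2\log_2p-1$ for $\beta=1$.
\item[(iv)] If $n\ge n_0(p,J/W)$, all three sets are non-empty. If $n$ is fixed and $J/W$ is small enough, $\cL$ is the whole plane.
\end{enumerate}
\end{theorem}

The central quantity in the proof is $\kappa=\lim_{E\to0}E^{-2}\,\E\,\#\{s_j\le E\}$, and $t_K\kappa$ plays the role of a conductance. We shall find two finite-size criteria, each of them an open condition on $z$. One forces the conductance to zero and the other forces it to infinity. When both fail it remains of order one, which gives $\kappa\asymp p^{2K}$. The main difficulty is that the two criteria involve different averages, so one has to show that rare blocks do not dominate.

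We begin with notation. Put $\lambda=p^2\in(2^{3/2},4)$ and
\[
\tau_l=\sum_{j\ge1}2^jt_{l+j}=\frac{2t_l}{\lambda-2}=2(t_{l+1}+\tau_{l+1}),\qquad
t_l<\tau_l<\tfrac52t_l,\qquad 4t_{l+1}<\tau_l<7t_{l+1}.
\]
For a square matrix $A$ with singular values $s_j$ let
\[
L(\rho)=\sum_j\log(\rho+s_j^2),\qquad \chi(\rho)=L'(\rho),\qquad S(h)=h\chi(h^2).
\]
A subscript $l$ means that the matrix is $A_l$. The function $\chi$ is decreasing and convex, and $\rho\chi(\rho)$ is increasing. By the unitary invariance of $\Gamma$ and the singular value (for $\beta=1$, Takagi) decomposition, the singular values of $A+\sqrt t\,\Gamma$ can be studied with $A$ replaced by $\operatorname{diag}(s_j)$. Constants never depend on $l$ or $K$.

A Gaussian matrix $V$ has the same law as $e^{i\alpha}V$. By subharmonicity,
\begin{equation}\label{sub}
\E\log|\det(A+V)|\ge\log|\det A|,\qquad \E|\det(A+V)|^2\ge|\det A|^2 .
\end{equation}
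Hence both averages increase with the profile of $V$. For the same reason $\E\log|\det(A+\sqrt t\,V)|$ is convex in $\log t$. Finally, the heat equation gives for $\rho>0$
\begin{equation}\label{heat}
\frac d{dt}\,\E L_{A+\sqrt tV}(\rho)=\E\sum_{i,j}\frac{\rho\,|u_i^*V'v_j|^2}{(\rho+s_i^2)(\rho+s_j^2)},
\end{equation}
where $s_j,u_j,v_j$ belong to $A+\sqrt t\,V$.

\begin{lemma}\label{rule}
For $K\ge1$,
\[
\kappa=\pi nN\,O(z),\qquad
\frac2\beta\,\kappa=\frac{\partial}{\partial t_K}\E\log|\det A_K|^2,\qquad
\frac2\beta\,\kappa\,\langle I\rangle=\E\,\#\{|z_k|>|z|\}\asymp N .
\]
\end{lemma}

Relations of this type are known for other ensembles \cite{BNST,BKMS}.

\begin{proof}
The matrix $A_K$ has a non-degenerate Gaussian density. Lebesgue measure is proportional to $\prod_{i<j}|s_i^2-s_j^2|^\beta\prod_jds_j^2$ times Haar measure on the singular vectors. So the one- and two-point intensities of the $s_j^2$, weighted by bounded functions of the singular vectors, are bounded and continuous up to $0$. In particular $\kappa>0$ and $\langle I\rangle$ exist.

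Let $f=\det A_K$ and $\Pi=\prod_{j\ge2}s_j$. Then $|f|=s_1\Pi$, and $|\partial_zf|=|u_1^*v_1|\Pi$ where $f=0$. Thus $\kappa=\pi\E[\delta(f)\Pi^2]$, while the Kac--Rice formula gives $nNO(z)=\E[\delta(f)\Pi^2]$.

Now let $\rho\to0$ in (\ref{heat}), with $A+\sqrt tV=A_K$. The terms with $i\neq j$ contribute $O(\rho\log^2\rho)$. Since $\int_0^\infty\rho(\rho+x)^{-2}dx=1$, the remaining terms converge, locally uniformly in $t$, to $\kappa$ times the zero-energy average of $\E'|u^*V'v|^2$, where $\E'$ averages over $V'$. For $V=\Gamma$ that quantity equals $2/\beta$, which gives the second identity. For $V=X_K$, $A=-z$, $t=1$ it equals $(2/\beta)I_j$. The third identity follows because, by rotation invariance,
\[
\E\log|\det(\sqrt t\,X_K-z)|^2=\E\sum_k\log\max(t|z_k|^2,|z|^2).
\]
For $z\ne0$, removing the off-diagonal entries of $X_K$ by (\ref{sub}) yields $\E\sum_k\log_+|z_k/z|\ge cN$. Also $\E\sum_k|z_k|^2\le\E\tr X_K^*X_K\le CN$. The Cauchy--Schwarz inequality gives $\E\,\#\{|z_k|>|z|\}\ge cN$. For $z=0$ this bound is trivial.
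\end{proof}

The statements about $O(z)$ and $\langle I\rangle$ are thereby reduced to $\kappa\asymp N^2$ on $\cM$, $\kappa\asymp N$ on $\cL$ and $\kappa\asymp 1/t_K$ on $\cC$. To estimate $\kappa$ we introduce, for invertible $A$, the quenched and annealed responses
\[
\Phi_B(A)=\E\log\left|\frac{\det(A+\sqrt B\,\Gamma)}{\det A}\right|^2,\qquad
\Psi_B(A)=\log\E\left|\frac{\det(A+\sqrt B\,\Gamma)}{\det A}\right|^2 .
\]
Both increase with $B$. Distinct principal minors $\det V_T$ of a Gaussian matrix are orthogonal, by invariance under $V\to DVD$ with $D$ diagonal and unitary. Hence, for $A=\operatorname{diag}(s_j)$,
\begin{equation}\label{minors}
\E\left|\frac{\det(A+V)}{\det A}\right|^2=\sum_T\E|\det V_T|^2\prod_{j\in T}s_j^{-2}.
\end{equation}
For $\Gamma$ of size $m$, Wick's formula gives $c_m:=\E|\det\Gamma|^2=\sum_{\pi\in S_m}(2/\beta)^{\#\mathrm{cycles}(\pi)}$. This is $m!$ for $\beta=2$ and $(m+1)!$ for $\beta=1$, that is, the $m$-th moment of a Gamma variable $\xi$ of shape $2/\beta$. Therefore
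\begin{equation}\label{xi}
\Psi_B=\log\E\,e^{L(B\xi)-L(0)},\qquad c_{j+m}\le2^{j+m}c_jc_m,\qquad
\log\E e^{u\xi}\le2\log\frac1{1-u}\quad(0\le u<1),
\end{equation}
and the last expression is at most $4u$ for $u\le1/2$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] $0\le\Phi_B\le\Psi_B$ and $\Phi_B(A\oplus A')\ge\Phi_B(A)+\Phi_B(A')$.
\item[(b)] $\E\Phi_B(A+\sqrt t\,\Gamma)=\Phi_{B+t}(A)-\Phi_t(A)$ and $\E\Psi_B(A+\sqrt t\,\Gamma)\le\Psi_{B+t}(A)$.
\item[(c)] $L(\rho)-L(0)\le\Phi_B+\rho/B$ for all $\rho\ge0$.
\item[(d)] $\Psi_{B/D}\le\Phi_B+4\Psi_B/D$ for $D\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from (\ref{sub}) and Jensen's inequality.

For (c) let $f(t,h)=\E L_{A+\sqrt t\Gamma}(h^2)$. By (\ref{heat}), $\partial_tf\ge\E S(h)^2\ge\frac14(\partial_hf)^2$. This is a one-sided, finite-size form of the Hamilton--Jacobi equation underlying \cite{BGNTW}. Along $h=\sqrt\rho\,(1-t/B)$ it gives $df/dt\ge-\rho/B^2$. Integrate over $0<t<B$.

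For (d) suppose first that $\Psi_B\le1$. Since $e^{\Psi_B}$ is convex in $B$, we have $\Psi_{B/D}\le(e^{\Psi_B}-1)/D\le2\Psi_B/D$. If $\Psi_B>1$, use (c) and (\ref{xi}) to get $\Psi_{B/D}\le\Phi_B+4/D$.
\end{proof}

Our working version of the conductance is
\[
g_l=\E\Psi_{2\tau_l}(A_l).
\]
It is finite and continuous in $z$, being a Gaussian convolution of logarithms of polynomials. Put $A^\circ=A_{K-1}\oplus A'_{K-1}+\sqrt{t_K/2}\,\Gamma$. Lemma~\ref{rule} and convexity in $\log t_K$ give
\begin{equation}\label{sandwich}
\E\Phi_{t_K/2}(A^\circ)\le\frac{2\log2}\beta\,t_K\kappa\le\E\Phi_{t_K}(A_K)\le g_K .
\end{equation}

Next we pass through several levels at once. Let $\mathbf A$ be assembled from $2^k$ blocks $A^{(i)}$ by $k$ steps of (\ref{model}), with variances $\theta_1,\dots,\theta_k>0$. Put
\[
\theta=\sum_j\theta_j,\qquad B^*=2^kB+\sum_j2^j\theta_j .
\]
In the main case $\theta_j=t_{l+j}$ we have $\theta\le\tau_l/2$ and $B^*=\tau_l+2^k(B-\tau_{l+k})$.

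\begin{lemma}\label{levels}
\begin{enumerate}
\item[(a)] For fixed invertible blocks and any $\rho_i\ge0$,
\[
\E\Psi_B(\mathbf A)\le\sum_i\Bigl[\log\E\,e^{L^{(i)}(B^*\xi)-L^{(i)}(\rho_i)}+\rho_i/\theta_1\Bigr].
\]
In particular $\E\Psi_B(\mathbf A)\le\sum_i\Psi_{B^*}(A^{(i)})$.
\item[(b)] Let the blocks be independent copies of $A_l$. Suppose $0<2B\le\theta$ and $B^*+\theta\le2\tau_l$, and put $\Delta=\E\log|\det\mathbf A|^2-2^k\E\log|\det(A_l+\sqrt\theta\,\Gamma)|^2$. Then $\Delta\ge0$ and, for every $\gamma\in(0,1)$,
\[
\E\Psi_B(\mathbf A)+\Delta\le C_\gamma2^k(B/\theta)^\gamma g_l+C_k(\theta/B)\,g_l^2,
\]
where the constants depend only on their subscripts.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{minors}) and the bound on $c_{j+m}$,
\[
\E|\det(A\oplus A'+\sqrt B\,\Gamma)|^2\le\E|\det(A+\sqrt{2B}\,\Gamma)|^2\;\E|\det(A'+\sqrt{2B}\,\Gamma)|^2
\]
for fixed $A,A'$ of any sizes; singular matrices are included by continuity. Iterating from the top level down, we get
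\begin{equation}\label{split}
\E|\det(\mathbf A+\sqrt B\,\Gamma)|^2\le\prod_i\E|\det(A^{(i)}+\sqrt{B^*}\,\Gamma)|^2 .
\end{equation}
On the other hand, (\ref{sub}) and Lemma~\ref{basic}(c) give $\E\log|\det\mathbf A|^2\ge\sum_i[L^{(i)}(\rho_i)-\rho_i/\theta_1]$. Jensen's inequality now proves (a).

For (b), note that the diagonal blocks of $\mathbf A$ are independent copies $\tilde A^{(i)}$ of $\tilde A=A_l+\sqrt\theta\,\Gamma$. They are independent of the off-diagonal part $V$, so $\Delta\ge0$ by (\ref{sub}). Condition on them. We may take them diagonal, because the law of $V$ is invariant under unitary transformations within blocks. Let $\mathcal R$ be the logarithm of the sum (\ref{minors}) for the perturbation $V+\sqrt B\,\Gamma$. By Jensen's inequality $\E\Psi_B(\mathbf A)+\Delta\le\E\mathcal R$. With $\psi_i=\Psi_{B^*}(\tilde A^{(i)})$ we claim that
\begin{equation}\label{dilute}
\mathcal R\le\sum_i\Psi_{2B}(\tilde A^{(i)})+C_k\frac\theta B\sum_{i\ne j}\psi_i\psi_j .
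\end{equation}
If $T$ has $m_i$ indices in block $i$, its coefficient in (\ref{minors}) is at most $\prod_ic_{m_i}(B^*)^{m_i}$. This follows from monotonicity in the profile and from (\ref{split}) applied to zero blocks of sizes $m_i$. Let $\psi_1$ be the largest of the $\psi_i$, and let $\psi'$ be the sum of the others. There are three cases.

If $\psi_1\le1$, the non-empty sets $T$ inside block $i$ contribute $e^{\Psi_B(\tilde A^{(i)})}-1$. The sets meeting several blocks contribute at most $\sum_{|Q|\ge2}\prod_{i\in Q}(e^{\psi_i}-1)\le C_k\sum_{i\ne j}\psi_i\psi_j$. This gives (\ref{dilute}).

If $\psi_1>1$ and $\psi'\ge B/(16\theta)$, then $\mathcal R\le\sum_i\psi_i\le2^{k+4}(\theta/B)\psi_1\psi'$.

If $\psi_1>1$ and $\psi'<B/(16\theta)$, bound the profile of $V+\sqrt B\,\Gamma$ by $Bw_xw_y$. Here $w_x=1$ in the first block and $w_x=w:=2\theta/B$ elsewhere. A set with $m$ indices in the first block and $j$ outside it then has coefficient at most $c_{m+j}B^{m+j}w^{2j}$. Hence
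\[
\mathcal R\le\Psi_{2B}(\tilde A^{(1)})+\Psi_{2Bw^2}\Bigl(\bigoplus_{i>1}\tilde A^{(i)}\Bigr).
\]
For each block $i>1$ we have $B^*\chi(0)\le e^{\psi_i}-1\le2\psi_i$, so their direct sum has $\chi(0)\le\psi'/\theta$. By (\ref{xi}) and $L(\rho)-L(0)\le\rho\chi(0)$, the last term is at most $32(\theta/B)\psi'$. This proves (\ref{dilute}).

Lemma~\ref{basic}(b) gives $\E\psi_i\le g_l$ and $\E\Psi_\theta(\tilde A)\le g_l$. Together with convexity in the logarithm of the variance it also gives, for $b\le\theta$,
\[
\E\Phi_b(\tilde A)\le\frac{\log(1+b/\theta)}{\log2}\,\E\Phi_{2\theta}(A_l)\le\frac{2b}\theta\,g_l .
\]
By Lemma~\ref{basic}(d), the numbers $e_m=\E\Psi_{\theta D^{-m}}(\tilde A)$ obey $e_{m+1}\le2D^{-m}g_l+4e_m/D$. Hence $e_m\le(1+D)(4/D)^mg_l$. Taking $D$ large, we obtain $\E\Psi_{2B}(\tilde A)\le C_\gamma(B/\theta)^\gamma g_l$. Averaging (\ref{dilute}) completes the proof.
\end{proof}

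We can now treat the localized phase. Lemma~\ref{levels} with $B=2\tau_{l+k}$ gives
\begin{equation}\label{locrec}
g_{l+1}\le2g_l,\qquad g_{l+k}\le C_\gamma(2\lambda^{-\gamma})^kg_l+C_kg_l^2\quad\text{for all large }k,
\end{equation}
with constants that depend in addition only on $p$. Choose $\gamma$ and $k$ so that the linear coefficient is at most $1/4$. Then there is $\epsilon_0=\epsilon_0(p)\in(0,1)$ such that $g_l<\epsilon_0$ implies $g_{l+k}\le g_l/2$. Define the open set
\[
\cL=\{z:\ g_l<\epsilon_0\text{ for some }l\}.
\]
On $\cL$ we have $g_l\to0$. Using (\ref{locrec}) again, with $k\to\infty$ and then $\gamma\to1$, we find $\limsup g_l^{1/l}\le2/\lambda$.

To obtain $\kappa\le CN$, put $\phi_l(B)=\E\Phi_B(A_l)$ and $\varphi_l(\theta)=\E\Phi_\theta(A_l\oplus A_l')$. Then $\phi_{l+1}'(B)=\varphi_l'(t_{l+1}+B)$, so $m_l=\sup_{0\le B\le t_l}\phi_l'(B)$ is finite for $l\ge1$. Apply Lemma~\ref{levels}(b) with $k=1$, $\gamma=1/2$ and $B=\theta\sqrt{g_l}$. For large $l$ and $\theta\le\frac52t_{l+1}$ it gives
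\[
0\le\varphi_l(\theta)-2\phi_l(\theta)\le Cg_l^{5/4}.
\]
Let $t_{l+1}\le\theta\le2t_{l+1}$ and $\epsilon=l^{-2}$. By convexity in $\log\theta$,
\[
\theta\varphi_l'(\theta)\log(1+\epsilon)\le\varphi_l((1+\epsilon)\theta)-\varphi_l(\theta)\le2\epsilon\theta m_l+Cg_l^{5/4}.
\]
Thus $m_{l+1}\le2(1+l^{-2})m_l+Cl^2g_l^{5/4}/t_l$. The last term is exponentially small compared with $2^l$, and so $\kappa\le m_K\le CN$. The bound $\kappa\ge cN$ holds for every $z$ by Lemma~\ref{rule}, since $I_j\le C$. This proves (ii).

For the extended phase we need the effect of a single level on $S$. The next lemma is a finite-size subordination estimate, obtained by the standard method of \cite{PS}. Following the resolvent from level to level is also the idea behind \cite{vSW2}.

\begin{lemma}\label{step}
Let $A$ be fixed, let $S$ belong to $A+\sqrt t\,\Gamma$, and put $\bar S=\E S$. There is an absolute constant $C_0\ge1$ such that for all $h\ge\sqrt t$
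\begin{equation}\label{subord}
|\bar S(h)-S_A(\omega)|\le C_0/h,\qquad \omega=h+t\bar S(h).
\end{equation}
For each $\epsilon\in(0,1)$ there is a random $\zeta\ge0$ with $\E\zeta^2\le C_0^2$ such that, simultaneously for all $h\ge\sqrt t$,
\begin{equation}\label{conc}
|S(h)-\bar S(h)|\le\epsilon\bar S(h)+\zeta/(\epsilon^2\sqrt t).
\end{equation}
\end{lemma}

\begin{proof}
Let $G$ be the resolvent at $ih$ of the Hamiltonian associated with $A+\sqrt t\,\Gamma$, and let $G_0$ be the resolvent at $i\omega$ of the one associated with $A$. Both diagonal blocks of $G$ have trace $iS$, and the Hilbert--Schmidt norm satisfies $\|G\|_2^2=2S/h$. Gaussian integration by parts gives
\[
2i\bigl(\bar S-S_A(\omega)\bigr)=it\,\E\bigl[(S-\bar S)\tr G_0G\bigr]+t\,\E\tr G_0\hat GG,
\]
where $\hat G=0$ for $\beta=2$ and $\hat G=G_{22}^T\oplus G_{11}^T$ for $\beta=1$. By the Poincar\'e inequality,
\[
\operatorname{Var}S\le Ct\,\E\|G^2\|_2^2\le\frac{Ct\bar S}{h^3},\qquad
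\operatorname{Var}\tr G_0G\le Ct\,\E\|GG_0G\|_2^2\le\frac{Ct\bar S}{\omega^2h^3}.
\]
Since $t\bar S\le\omega$, the first term above is at most $Ct/h^3$. The second is at most $2t\bar S/(\omega h)\le2/h$. This proves (\ref{subord}).

By the resolvent identity, $\sqrt{S(h)}$ is a Lipschitz function of the matrix in the Hilbert--Schmidt norm, with constant $h^{-3/2}$. Gaussian concentration shows that $d(h)=(\sqrt S-\sqrt{\bar S})^2$ has $L^2$ norm at most $Ct/h^3$. Let $\eta=\epsilon/8$. At each point of the grid $h=(1+\eta)^j\sqrt t$, $j\ge0$, we have $|S-\bar S|\le\eta\bar S+2d/\eta$. The sum of $d$ over the grid has $L^2$ norm at most $C/(\eta\sqrt t)$. Between neighbouring grid points $S$ and $\bar S$ change by a factor of at most $1+\eta$. This proves (\ref{conc}).
\end{proof}

Put $h_l=\sqrt{C_0t_l}$. Given a level $j$ and a number $h_*\ge2h_j$, define for $l\ge j$
\[
M_l=\frac{2^{l-j}h_*}{2\tau_j},\qquad h_l^+=\frac{h_*}2+\tau_lM_l,\qquad
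Z_l=\min\Bigl\{M_l,\ \inf_{h_l\le h\le h_l^+}S_l(h)\Bigr\}.
\]
Then $h_j^+=h_*$ and $h_l^+-h_{l+1}^+=t_{l+1}M_{l+1}$. Apply Lemma~\ref{step} to $A=A_l\oplus A_l'$ with $t=t_{l+1}$. We claim that
\begin{equation}\label{low}
\bar S(h)\ge Z_l+Z_l'-C/\sqrt t\qquad\text{for }h_{l+1}\le h\le h_{l+1}^+ .
\end{equation}
If $\omega>h_l^+$, then $\bar S>M_{l+1}\ge Z_l+Z_l'$. If $h_l\le\omega\le h_l^+$, use (\ref{subord}). If $\omega<h_l$, then $\bar S\le h_l/t$ and $Z_l+Z_l'\le S_A(h_l)\le2S_A(\omega)\le C/\sqrt t$. This proves (\ref{low}), and the same argument works for $t=t_{l+1}/2$.

Now (\ref{conc}) with $\epsilon_l=\frac14(l-j+1)^{-2}$ gives
\[
\E Z_{l+1}\ge2(1-\epsilon_l)\E Z_l-C\epsilon_l^{-2}/\sqrt{t_l}.
\]
Since $p<2$, iteration yields $2^{j-l}\E Z_l\ge\frac12(\E Z_j-C_1/\sqrt{t_j})$ with $C_1=C_1(p)$. We define
\[
\cM=\{z:\ \E Z_j>C_1/\sqrt{t_j}\text{ for some }j\text{ and some }h_*\ge2h_j\}.
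\]
This set is open, and on it $\E Z_l\ge c2^l$.

Let $z\in\cM$ and let $K$ be large. By (\ref{low}) with $t=t_K/2$, we have $\E S_{A^\circ}(h)\ge cN$ for $h_K\le h\le h_*/2$. Since $L(h^2)-L(0)=2\int_0^hS$, Lemma~\ref{basic}(c) gives
\[
\E\Phi_{t_K/2}(A^\circ)\ge2cN(h-h_K)-2h^2/t_K .
\]
Take $h=cNt_K/2$, which tends to zero and is much larger than $h_K$. By (\ref{sandwich}) we get $\kappa\ge c'N^2$. In particular $\cM$ and $\cL$ are disjoint.

For the matching upper bound, and for later use, define
\[
Y_l=\inf\{y\ge0:\ \tau_l\chi_l(y\tau_l)\le1/4\}.
\]
Let $\E_l$ be the average conditional on the level-$l$ blocks of $A_{l+k}$, and let $Y^{(i)}$ be their values of $Y_l$. Use Lemma~\ref{levels}(a) with $\rho_i=Y^{(i)}\tau_l$. As $L^{(i)}(\rho)-L^{(i)}(\rho_i)\le\rho/(4\tau_l)$, we obtain
\begin{equation}\label{U1}
\E_l\Psi_B(A_{l+k})\le\sum_i\bigl(2+7Y^{(i)}\bigr)\qquad\text{whenever }B^*\le2\tau_l .
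\end{equation}
Let $\hat Z_l=\sup_{h\ge h_l}S_l(h)$. Distinguishing the cases $\omega\ge h_l$ and $\omega<h_l$ in (\ref{subord}), we get $\bar S(h)\le\hat Z_l+\hat Z_l'+C/\sqrt{t_l}$ for $h\ge h_{l+1}$. Then (\ref{conc}) with $\epsilon=(l+2)^{-2}$ and the triangle inequality in $L^2$ give $\E\hat Z_l^2\le C4^l$. Since $Y_l\le C_0+16\tau_l\hat Z_l^2$, (\ref{U1}) with $k=1$ shows that $g_K\le Ct_KN^2$. By (\ref{sandwich}) this proves (i).

We turn to the critical set $\cC=\mathbb C\setminus(\cM\cup\cL)$. Outside $\cM$ we know only that a truncated first moment is bounded. We first convert this into a bound in probability with the sharp constant.

\begin{lemma}\label{sharp}
Let $z\notin\cM$. There is $C=C(p)$ such that for all $l$ and $r>0$
\begin{equation}\label{tail}
\Prob\bigl(\chi_l(r^2t_{l+1})\ge2/t_{l+1}\bigr)\le C/r .
\end{equation}
Moreover, for every $b>0$ we have $\sup_l\Prob(\tau_l\chi_l(y\tau_l)>1+b)\to0$ as $y\to\infty$.
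\end{lemma}

\begin{proof}
Let $t=t_{l+1}$, $A=A_l\oplus A_l'$ and $h_*=r\sqrt t$, where $r$ may be assumed large. Suppose that the event in (\ref{tail}) occurs, and let $h_{l+1}\le h\le h_*$. If $\omega\le h_*$, then (\ref{subord}) gives $\bar S\ge2\omega/t-C_0/h>\bar S$, which is impossible. If $h_*<\omega\le2h_*$, then $S_A(\omega)\ge h_*/t$, because $\rho\chi(\rho)$ increases. If $\omega>2h_*$, then $\bar S\ge h_*/t$. So $\bar S(h)\ge(r-C_0)/\sqrt t$ in all cases. By (\ref{conc}) with $\epsilon=1/2$, the variable $Z_j$ with $j=l+1$ has conditional mean at least $(r/5-C)/\sqrt t$. Since $\E Z_j\le C_1/\sqrt t$, we get (\ref{tail}).

For $0<\delta<1$ let $P(\delta)$ be the statement that $\Prob(\chi_l(h_0^2)\ge1/((1-\delta)\tau_l))\to0$ as $h_0^2/t_l\to\infty$, uniformly in $l$. By (\ref{tail}) it holds for some $\delta<1$. As $\lambda>2$, it suffices to show that $P(\delta')$ implies $P(\delta)$ when $\delta'<\lambda\delta/2<1$.

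Suppose that the event in $P(\delta)$ occurs for both $A_l$ and $A_l'$. Then $\chi_A(h_0^2)\ge1/B$ with $B=(1-\delta)\tau_l/2$. Put
\[
B'=B-t=(1-\lambda\delta/2)\tau_{l+1}>0,\qquad h=h_0B'/B .
\]
If $\omega\ge h_0$, then $\bar S(h)\ge h/B'$. Otherwise (\ref{subord}) gives $\bar S\ge\omega/B-C_0/h$, that is, $\bar S\ge h/B'-C_0B/(B'h)$. By (\ref{conc}) with a small fixed $\epsilon$, the event in $P(\delta')$ then occurs at level $l+1$ and scale $h$ with conditional probability at least $1/2$, once $h_0^2/t_l$ is large. So the square of the probability in $P(\delta)$ is at most twice a probability in $P(\delta')$.
\end{proof}

The next lemma excludes rare blocks. It is the place where $p>2^{3/4}$ is essential.

\begin{lemma}\label{tight}
If $z\notin\cM$, there is $\vartheta>0$ such that $\E e^{\vartheta Y_l}\le2$ for all $l$. Consequently $\sup_lg_l<\infty$.
\end{lemma}

\begin{proof}
We first bound $Y_{l+k}$ in terms of $\bar\Psi=\E_l\Psi_B(A_{l+k})$, where $B=\Lambda\tau_{l+k}$ and $\log\Lambda\ge64$. Let $\rho=y\tau_{l+k}$. By Lemma~\ref{basic}(a,c), the matrix $A_{l+k}$ satisfies
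\[
\rho\chi(\rho)\log\Lambda\le L(\Lambda\rho)-L(\rho)\le\Psi_B+y .
\]
For $y\ge y_*:=\lambda^k+64\bar\Psi/\log\Lambda$ this gives $\E_l\,\rho\chi(\rho)\le y/32$, and also $\rho\ge\tau_l$. The function $\sqrt{\rho\chi(\rho)}$ is $\rho^{-1/2}$-Lipschitz in the matrix, and the noise added above level $l$ has profile at most $\tau_l/2$. Gaussian concentration shows that $\rho\chi(\rho)>y/4$ has conditional probability at most $e^{-y/20}$. That event contains $\{Y_{l+k}>y\}$. Hence
\begin{equation}\label{mgf}
\E_le^{\vartheta Y_{l+k}}\le e^{\vartheta y_*}/(1-20\vartheta),\qquad 0<\vartheta<1/20 .
\end{equation}

We use two choices of $\Lambda$. For $\Lambda=(\lambda/2)^k$ we have $B^*\le2\tau_l$. If $k$ is large, (\ref{U1}) gives
\begin{equation}\label{bad}
y_*\le C+\frac12\sum_iY^{(i)} .
\end{equation}
The second choice is $\Lambda=e^{64}$. Then $B^*\le(1+b)\tau_l$ with $b=\Lambda(2/\lambda)^k$, and $b\le1/4$ for large $k$. Let $\mathcal G$ be the event that all $2^k$ blocks satisfy $\tau_l\chi(y_0\tau_l)\le1+b$, with $y_0$ to be chosen. On $\mathcal G$, convexity and monotonicity of $\chi$ give for each block
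\[
\tau_l\chi\bigl((y_0+y)\tau_l\bigr)\le\max\Bigl\{\frac14,\ 1+b-\frac{3y}{4Y^{(i)}}\Bigr\},\qquad y>0 .
\]
Integrating, we find $L^{(i)}(\rho)-L^{(i)}(y_0\tau_l)\le(1-2b)\rho/\tau_l+6b^2Y^{(i)}$ for all $\rho\ge0$. Since $(1-2b)(1+b)\le1-b$, Lemma~\ref{levels}(a) with $\rho_i=y_0\tau_l$ yields
\[
\bar\Psi\le\sum_i\bigl(6b^2Y^{(i)}+2\log(1/b)+7y_0\bigr).
\]
Now $2^kb^2=\Lambda^2(8/\lambda^2)^k\to0$, precisely because $p>2^{3/4}$. So for large $k$
\begin{equation}\label{good}
y_*\le C+2^{-k-1}\sum_iY^{(i)}\qquad\text{on }\mathcal G .
\end{equation}

Fix such a $k$. By Lemma~\ref{sharp} we can then fix $y_0$ so that $\Prob(\mathcal G^c)\,2^{2^k}\le1/16$ for all $l$. Suppose that $\E e^{\vartheta Y_l}\le2$. In (\ref{mgf}) use (\ref{good}) and Jensen's inequality on $\mathcal G$, and use (\ref{bad}) and the Cauchy--Schwarz inequality on $\mathcal G^c$. The result is
\[
\E e^{\vartheta Y_{l+k}}\le\frac{e^{C\vartheta}}{1-20\vartheta}\Bigl(\sqrt2+\frac14\Bigr),
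\]
which is at most $2$ for small $\vartheta$. For small $\vartheta$ the bound also holds at the levels $l<k$, because $Y_l\le4n2^l$. This completes the induction. The bound on $g_l$ follows from (\ref{U1}) with $k=1$.
\end{proof}

The last tool is a comparison principle, of the kind familiar for Dyson Brownian motion \cite{AGZ}. Write $A\preceq A'$ if the size $m$ of $A'$ is at most that of $A$ and $s_j\le s_j'$ for $j\le m$. This says that the counting functions of the singular values are ordered, so it is preserved by direct sums.

\begin{lemma}\label{mono}
If $A\preceq A'$, then $A+\sqrt t\,\Gamma$ and $A'+\sqrt t\,\Gamma'$ can be coupled so that they are ordered in the same way.
\end{lemma}

\begin{proof}
By continuity we may assume that the initial singular values of each matrix are positive and distinct. They then stay so, and form the unique strong solution of
\[
ds_j=\frac{db_j}{\sqrt\beta}+\Bigl(\frac1{2\beta s_j}+\sum_{i\ne j}\frac{s_j}{s_j^2-s_i^2}\Bigr)dt
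\]
with independent Brownian motions $b_j$ \cite{KT}. Use the same $b_j$, $j\le m$, for both matrices. The drift of $s_j$ increases with each $s_i$, $i\ne j$, and the terms with $i>m\ge j$ are negative. Hence the differences $s_j'-s_j$ solve a linear system of ordinary differential equations with non-negative off-diagonal coefficients and a non-negative source. They remain non-negative.
\end{proof}

We can now prove (iii). For $z\in\cC$ we have $\epsilon_0\le g_l\le C$ at every level, and (\ref{sandwich}) gives $t_K\kappa\le C$. For $j\le l$, take $B=2^{j-l}\tau_j$ in Lemma~\ref{levels}(a) and Lemma~\ref{basic}(c). We get
\begin{equation}\label{count}
\E\,\tau_j\chi_l(\tau_j)\le\E[L_l(\tau_j)-L_l(0)]\le2^{l-j}(g_j+1)\le C2^{l-j}.
\end{equation}
With $l=K$ this is the upper bound $\mathcal N(E)\le CE^{1/a}$, since $\sqrt{\tau_j}\asymp2^{-aj}$.

For the lower bounds let $\eta=\epsilon_0/32$. If both halves of $A_{l+1}$ have $\tau_l\chi(0)\le\eta$, Lemma~\ref{levels}(a) and (\ref{xi}) give $\E_l\Psi_{2\tau_{l+1}}(A_{l+1})\le16\eta$. Otherwise use (\ref{U1}). By Lemma~\ref{tight} and the Cauchy--Schwarz inequality,
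\[
\epsilon_0\le g_{l+1}\le\epsilon_0/2+C\,\Prob\bigl(\tau_l\chi_l(0)>\eta\bigr)^{1/2}.
\]
So this probability is at least some $c_1>0$. By (\ref{count}), $\E\tau_l\chi_l(\tau_{l-m})\le C(2/\lambda)^m$. Fix $m$ so that $\Prob(\tau_l\chi_l(\tau_{l-m})>\eta/2)\le c_1/2$ for all $l\ge m$. Since $\chi(0)\le2\chi(\rho)$ whenever $s_1^2\ge\rho$, there are constants $R,c>0$ such that
\begin{equation}\label{small}
\Prob\bigl(s_1(A_l)\le R\sqrt{t_l}\bigr)\ge c\qquad\text{for all }l .
\end{equation}
The finitely many levels $l<m$ affect only the value of $c$.

By (\ref{small}) and comparison with a $1\times1$ matrix (Lemma~\ref{mono}), we have $s_1(A^\circ)\le C\sqrt{t_K}$ with probability bounded below. By Lemma~\ref{basic}(a), $\Phi_B(A^\circ)$ is at least its value for the $1\times1$ matrix $s_1(A^\circ)$, which is $\E\log_+(B|\Gamma|^2/s_1^2)$. Hence the left side of (\ref{sandwich}) is bounded below, and $\kappa\asymp1/t_K\asymp N^{2a}$.

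To bound $\mathcal N$ from below, fix $j\le K$. Replace each level-$j$ block satisfying the event in (\ref{small}) by the $1\times1$ matrix $R\sqrt{t_j}$, delete the other blocks, and run the remaining levels of (\ref{model}). If $m$ blocks are retained, the squared singular values of the resulting matrix have a sum with mean at most $m(R^2t_j+2\tau_j)$. So on average at least $m/2$ singular values lie below $C\sqrt{t_j}$. By Lemma~\ref{mono} the same is true for $A_K$. As $\E m\ge c2^{K-j}$, we get $\mathcal N(C\sqrt{t_j})\ge c2^{-j}$. This proves (iii).

It remains to describe the three sets. The matrix $-z$ has all singular values equal to $|z|$. By Lemma~\ref{mono}, the singular values of $A_l$ therefore have a law that depends on $z$ only through $|z|$, and they increase stochastically with $|z|$. Both $Z_j$ and $\Psi_B$ decrease with each singular value. So $\cM$ is an open disc, and the complement of $\cL$ is a closed disc. The latter is bounded, because $g_0\le\Psi_{2\tau_0+W^2/n}(-z)\to0$ as $|z|\to\infty$. It is empty for small $J/W$, because at $z=0$ we have $g_0\to0$ as $J\to0$.

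Finally let $z=0$ and $n\to\infty$. By the quarter-circle law $S_0(h)/n\to\mu(h)$ in probability, where $\mu(0+)=1/W$. Hence $t_1\chi_0(h^2)\to J^2\mu(h)/(p^2h)$, which exceeds $2$ for a small fixed $h$. Since $r=h/\sqrt{t_1}\to\infty$, the bound (\ref{tail}) fails for large $n$, and so $0\in\cM$. The plane is not the union of two disjoint non-empty open sets, so $\cC\ne\emptyset$. This proves (iv) and the theorem.

We close with a check and some open points. At criticality the density of states at the scale of the level spacing is of order $N^{-x}$ with $x=1-a$, so our value of $d_2$ equals $1-2x$. This is the relation required in class CI by the symmetry of the multifractal spectrum derived from the nonlinear $\sigma$-model \cite{GLMZ}. Here it follows from the sum rule in Lemma~\ref{rule}.

The restriction $p>2^{3/4}$ arises because Lemma~\ref{tight} uses only the convexity of $\chi$. We expect that the linear vanishing of the mean density of singular values extends the same exponents to all $\sqrt2<p<2$, but we have not proved this. Nor have we shown that $\cC$ is a single circle, or decided whether $\cM$ is non-empty for $n=1$. The dimensions $d_q$ with $q\ne2$ and the localization length exponent are not fixed by the present argument.

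\end{document}
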